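# Hazard Regression Without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional log-hazard function is assumed to be a specified sum of functions of at most $d$ variables, but only some of the $M$ covariates are recorded for each subject, the choice being unrelated to the data. The covariate density and the censoring distribution are unknown apart from the usual boundedness conditions, and censoring may depend on unrecorded covariates. For additive models with $M\ge3$, with or without time-varying effects, it is shown that recording $k$ covariates at a time guarantees identifiability if and only if $k\ge\lceil M/2\rceil+1$. With all two-factor interactions, complete cases are needed. For a general model, the least $k$ is determined to within $d$. Under the sufficient condition for identifiability, alternating convex programs over bounded splines estimate $p$-smooth components at the complete-data rate $n^{-p/(2p+d)}$. When $k<M/2$, not even Cox's regression coefficients can be estimated uniformly at a polynomial rate, and this remains so without random censoring. Given an unlinked sample of $n$ covariate vectors and censoring times, however, it is enough to record the covariates of one component at a time.

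KEY WORDS: Conditional hazard function; Identifiability; Missing covariates; Rate of convergence; Split questionnaire.

## 1. Introduction

Consider a survival time $T$, a censoring time $C$ and a vector $\mathbf X=(X_1,\dots,X_M)$ of covariates, with $T$ and $C$ independent given $\mathbf X$. Follow-up yields $Y=\min(T,C)$ and $\delta=\mathrm{ind}(T\le C)$. Write $\alpha(t|\mathbf x)$ for the logarithm of the hazard of $T$ at time $t$ given that $\mathbf X=\mathbf x$.

In the model of Cox (1972), $\alpha(t|\mathbf x)=\alpha_0(t)+\beta^T\mathbf x$. Letting the effects be nonlinear and change with time leads to

$$\alpha(t|\mathbf x)=\alpha_1(t,x_1)+\cdots+\alpha_M(t,x_M).\tag{1.1}$$

Kooperberg, Stone and Truong (1995) treated any specified sum of functions of at most $d$ of the variables $t,x_1,\dots,x_M$. They obtained the $L_2$ rate $n^{-p/(2p+d)}$ for components of smoothness $p>d/2$. Although this rate does not involve $M$, their estimate requires all $M$ covariates of every subject. When covariates are costly, or are collected by different studies of one population, there may be no such subject. How many covariates must be measured together?

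In least squares regression, $2d$ are enough, since the normal equations involve only two components at a time. Hazard regression is different. An omitted covariate acts as a frailty correlated with the recorded covariates, and censoring that depends on it becomes informative.

To see that something can still be done, take $M=4$ in (1.1), and suppose each subject lacks one covariate. For every $j$ and every bounded function $g$,

$$E\big[\delta\,g(Y,X_j)\,e^{-\alpha_1(Y,X_1)-\alpha_2(Y,X_2)}\big]=E\int_0^Yg(t,X_j)\,e^{\alpha_3(t,X_3)+\alpha_4(t,X_4)}\,dt.\tag{1.2}$$

Half of the hazard has been moved from the time at risk to the failures. Neither side involves more than three covariates, so the two sides can be estimated from different subjects.

We show that equations such as (1.2) determine $\alpha$ and yield the complete-data rate, with no model for the covariates or for censoring. We also show that no method can manage with appreciably fewer covariates per subject. For (1.1) with $M\ge3$, the number needed to guarantee identifiability is exactly $\lceil M/2\rceil+1$. For a model containing all two-factor interactions it is $M$. Throughout, the subjects come from one population, the choice of recorded covariates is unrelated to the data, and the boundedness conditions of Kooperberg, Stone and Truong (1995) are in force.

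Notation is introduced in Section 2.1. Identifiability is treated in Section 2.2 and estimation in Section 2.3. Section 2.4 concerns Cox's model. In Section 2.5 we show that an auxiliary sample without outcomes lowers the required number of covariates to at most $d$. Related work is discussed in Section 2.6, and Section 3 contains the proofs.

## 2. Statement of Results

### 2.1. Preliminaries

Set $\mathcal T=[0,1]$ and $\mathcal X=[0,1]^M$. Unless otherwise indicated, integrals and the $L_2$ norm $\|\cdot\|$ refer to Lebesgue measure on $\mathcal T\times\mathcal X$.

**Condition 1** *The vector $\mathbf X$ has a density $f_{\mathbf X}$ on $\mathcal X$ that is bounded away from zero and infinity, and $\alpha$ is bounded on $\mathcal T\times\mathcal X$.*

**Condition 2** *$C\le1$, and $P(C=1|\mathbf X=\mathbf x)$ is bounded away from zero.*

These are equivalent to the first two conditions of Kooperberg, Stone and Truong (1995). They imply that $w(t,\mathbf x)=f_{\mathbf X}(\mathbf x)P(Y\ge t|\mathbf X=\mathbf x)$ is bounded away from zero and infinity. For bounded $g$,

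$$E[\delta g(Y,\mathbf X)]=\int ge^\alpha w\quad\text{and}\quad E\int_0^Yg(t,\mathbf X)\,dt=\int gw.\tag{2.1}$$

A nonempty collection of sets is *hierarchical* if it is closed under taking subsets. Let $\mathcal S$ be a hierarchical collection of subsets of $\{0,1,\dots,M\}$ containing all singletons, the index 0 standing for time. The model $H$ consists of the sums $\sum_{s\in\mathcal S}a_s$, where $a_s$ is a bounded function of the variables in $s$. Set

$$\bar s=s\setminus\{0\},\qquad d=\max_{s\in\mathcal S}\#(s),\qquad d_0=\max_{s\in\mathcal S}\#(\bar s).$$

In (1.1), $d=2$ and $d_0=1$.

A *design* is a hierarchical collection $\mathcal R$ of subsets of $\{1,\dots,M\}$. Its members are the sets of covariates that are recorded together. Given a random sample of size $n$ from the distribution of $(T,C,\mathbf X)$, we observe $Y_i$, $\delta_i$ and $X_{ij}$, $j\in R_i$, where the sets $R_i\in\mathcal R$ are nonrandom. Covariates missing completely at random are handled by conditioning on these sets. Let $n_r$ be the number of subjects with $R_i\supset r$.

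**Condition 3** *$\liminf_n n_r/n>0$ for $r\in\mathcal R$.*

### 2.2. Identifiability

We say that $\mathcal R$ *identifies* $H$ if the following is true. Whenever two distributions satisfy Conditions 1 and 2, have log-hazard functions in $H$, and give the same law to $(Y,\delta,\mathbf X_r)$ for every $r\in\mathcal R$, their log-hazard functions agree almost everywhere.

A *split* is a pair $A,B$ of subsets of $\{1,\dots,M\}$ such that each $\bar s$, $s\in\mathcal S$, is contained in $A$ or in $B$. The split is *recorded* if $A,B\in\mathcal R$. It is *amply recorded* if $A\cup\bar s$ and $B\cup\bar s$ are in $\mathcal R$ for all $s\in\mathcal S$.

**Theorem 1** *If some split is amply recorded, then $\mathcal R$ identifies $H$.*

When no split is recorded, an entire neighborhood of log-hazard functions can be compatible with the same observations.

**Theorem 2** *Suppose no split is recorded. Given $\epsilon>0$, define $a\in H$ by*

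$$a(\mathbf x)=\frac\epsilon2\sum_{i=1}^M\sum_{j=1}^M\mathrm{ind}(\{i,j\}\in\mathcal S)\,x_ix_j.$$

*There is a $c>0$ such that every function $a'$ on $\mathcal X$ with $\|a'-a\|_\infty\le c$ is the log-hazard function of a distribution satisfying Conditions 1 and 2 under which the laws of $(Y,\delta,\mathbf X_r)$, $r\in\mathcal R$, do not depend on $a'$. In particular, $\mathcal R$ does not identify $H$.*

The next result shows that a recorded split need not be enough.

**Theorem 3** *Suppose there are $2m+1$ covariates, $m\ge1$, of which no member of $\mathcal R$ contains more than $m+1$. Then $\mathcal R$ does not identify $H$. The two indistinguishable log-hazard functions can be taken to be additive, infinitely differentiable and constant in time.*

Let $k^*$ be the least $k$ such that the design consisting of all sets of at most $k$ covariates identifies $H$. Let $k_0$ be the minimum of $\max(\#(A),\#(B))$ over all splits.

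**Corollary 1** *We have $k_0\le k^*\le k_0+d_0$. If $d_0=1$ and $M\ge3$, then $k^*=\lceil M/2\rceil+1$. If $\mathcal S$ contains every pair of covariates, then $k^*=M$.*

For example, let $d_0=1$, divide the covariates into nonempty blocks, and let each subject omit one block. With four blocks, the first two and the last two form an amply recorded split, so the model is identified. With three blocks, Theorem 3 applies with $m=1$. Thus the familiar three-form design does not guarantee identifiability, even though it records every pair of covariates.

For general $\mathcal S$, the exact value of $k^*$ within the stated range is left open. The examples in Theorems 2 and 3 use censoring that depends on the covariates, as Condition 2 permits. A lower bound without random censoring is given in Section 2.4.

### 2.3. Estimation

Consider the splines on $[0,1]$ of a fixed degree with equally spaced knots, and let $J=J_n$ be their dimension. For $s\in\mathcal S$, let $G_s^0$ be the tensor product, over the variables in $s$, of the splines having integral zero; $G^0_\emptyset$ consists of the constants. These spaces are mutually orthogonal. Fix $U>0$ and set

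$$G=\Big\{\sum_{s\in\mathcal S}g_s:\ g_s\in G_s^0,\ \|g_s\|_\infty\le U\Big\},\qquad\varepsilon_n=\min_{g\in G}\|g-\alpha\|.$$

For $r\in\mathcal R$ and a function $g$ of $t$ and $\mathbf x_r$, the expectations in (2.1) are estimated by

$$Q_r(g)=\frac1{n_r}\sum_{i:R_i\supset r}\delta_ig(Y_i,\mathbf X_i),\qquad W_r(g)=\frac1{n_r}\sum_{i:R_i\supset r}\int_0^{Y_i}g(t,\mathbf X_i)\,dt.$$

Let $A,B$ be an amply recorded split. Set $\mathcal S_A=\{s\in\mathcal S:\bar s\subset A\}$ and $\mathcal S_B=\mathcal S\setminus\mathcal S_A$. Let $G_A$ and $G_B$ consist of the members of $G$ whose components vanish outside $\mathcal S_A$ and $\mathcal S_B$, respectively. Start with $b^{(0)}=0$. For $\ell\ge1$, choose

$$a^{(\ell)}\in G_A\ \text{ to minimize }\ Q_A(e^a)-\sum_{s\in\mathcal S_A}W_{B\cup\bar s}\big(a_se^{b^{(\ell-1)}}\big),$$

$$b^{(\ell)}\in G_B\ \text{ to minimize }\ W_B(e^b)-\sum_{s\in\mathcal S_B}Q_{A\cup\bar s}\big(b_se^{a^{(\ell)}}\big).$$

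Each step minimizes a convex function over a compact convex set and uses only recorded covariates. After $\ell=\ell_n$ rounds, set $\hat\alpha=b^{(\ell)}-a^{(\ell)}$.

**Theorem 4** *Suppose Conditions 1–3 hold and the split $A,B$ is amply recorded. Then there is a constant $\rho<1$ such that*

$$\|\hat\alpha-\alpha\|=O_P\big(\varepsilon_n+\sqrt{J^d/n}+\rho^{\ell}\big).$$

This theorem does not require that $\alpha\in H$. If $\alpha\in H$, write $\alpha=\sum_s\alpha_s$, where $\alpha_s$ has integral zero in each variable in $s$. A function is *$p$-smooth* if its derivatives of order $\lceil p\rceil-1$ exist and satisfy a Hölder condition with exponent $p-\lceil p\rceil+1$.

**Corollary 2** *Suppose, in addition, that $\alpha\in H$ is $p$-smooth for some $p>0$, that the splines have degree at least $p$, and that $U>\max_s\|\alpha_s\|_\infty$. If $J$ is of order $n^{1/(2p+d)}$ and $\ell_n/\log n\to\infty$, then*

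$$\|\hat\alpha_s-\alpha_s\|=O_P\big(n^{-p/(2p+d)}\big),\quad s\in\mathcal S,\qquad\text{and}\qquad\|\hat\alpha-\alpha\|=O_P\big(n^{-p/(2p+d)}\big).$$

The proofs of Theorems 1 and 4 use Conditions 1 and 2 only through (2.1) and the bounds on $\alpha$ and $w$. They therefore apply to left-continuous time-dependent covariates with failure intensity $\mathrm{ind}(Y\ge t)\exp\alpha(t|\mathbf X(t))$, provided that $\alpha$ is bounded and $P(Y\ge t,\mathbf X(t)\in d\mathbf x)$ has a density $w(t,\mathbf x)$ bounded away from zero and infinity.

### 2.4. Cox's Model

Suppose $\alpha(t|\mathbf x)=\alpha_0(t)+\beta_*^T\mathbf x$, where $\beta_*$ lies in a known compact set $\Theta$. Given a partition $A,B$ of $\{1,\dots,M\}$, let $\hat e_j(t;\beta)$ be the average of $X_{ij}$, with weights $\exp(\beta_B^T\mathbf X_{iB})$, over the subjects with $R_i\supset B\cup\{j\}$ and $Y_i\ge t$. Take it to be zero if there are no such subjects. Set

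$$\hat S_j(\beta)=Q_{A\cup\{j\}}\Big(e^{-\beta_A^T\mathbf x_A}\big[x_j-\hat e_j(t;\beta)\big]\Big),\qquad1\le j\le M,$$

and let $\hat\beta$ minimize the Euclidean norm $|\hat S(\beta)|$ over $\Theta$.

**Theorem 5** *(i) Suppose Conditions 1–3 hold and that $A\cup\{j\}$ and $B\cup\{j\}$ are in $\mathcal R$ for all $j$. Then $\hat\beta-\beta_*=O_P(n^{-1/2})$.*

*(ii) Suppose no two members of $\mathcal R$ have union $\{1,\dots,M\}$. Let $C=1$ and $\alpha_0=0$, and let $\beta_*$ have no zero entry. There is a $c>0$ with the following property for large $n$. Whenever $|\beta-\beta_*|\le n^{-c/\log\log n}$, there is a covariate density $f$ with values in $[1/2,3/2]$ such that the law of the data under $(\beta,f)$ is within $1/n$ in total variation of their law under $\beta_*$ and the uniform density.*

Thus $\lceil M/2\rceil+1$ covariates per subject permit the rate $n^{-1/2}$. With fewer than $M/2$, no estimate of any coefficient converges uniformly at a polynomial rate near $\beta_*$, even if the baseline hazard is known.

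### 2.5. An Auxiliary Sample

Suppose we also have a random sample $(C_i',\mathbf X_i')$, $1\le i\le n$, from the distribution of $(C,\mathbf X)$. It contains no survival times and need not be linked to the main sample. When $C=1$, it is simply a sample of covariate vectors.

Set $f_g(t|\mathbf x)=\exp\big(g(t,\mathbf x)-\int_0^te^{g(u,\mathbf x)}du\big)$. For $\kappa>0$, $g\in G$ and $h$ in the span of $G$, set

$$\hat\Lambda(g;h)=\sum_{s\in\mathcal S}Q_{\bar s}(e^{-\kappa t}h_s)-\frac1n\sum_i\int_0^{C_i'}e^{-\kappa t}h(t,\mathbf X_i')f_g(t|\mathbf X_i')\,dt.$$

**Theorem 6** *Suppose Conditions 1–3 hold and $\bar s\in\mathcal R$ for all $s\in\mathcal S$. Then there is an $\tilde\alpha\in G$ such that $\hat\Lambda(\tilde\alpha;g-\tilde\alpha)\le0$ for all $g\in G$. If $\kappa$ is fixed and exceeds a constant depending only on $U$ and $\mathcal S$, then any such estimate satisfies*

$$\|\tilde\alpha-\alpha\|=O_P\big(\varepsilon_n+\sqrt{J^d/n}\big).$$

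*If $\bar s\notin\mathcal R$ for some $s\in\mathcal S$, then $H$ is not identified even when the distribution of $(C,\mathbf X)$ is known.*

With smoothness, $U$ and $J$ as in Corollary 2, the rate is again $n^{-p/(2p+d)}$. In model (1.1), one covariate per followed subject is now enough.

### 2.6. Other Related Work

The spline theory of Stone (1994) and Kooperberg, Stone and Truong (1995) was carried over to partial likelihood and time-dependent covariates by Huang, Kooperberg, Stone and Truong (2000). Rates for neural network estimates are given by Zhong, Mueller and Wang (2022) and Ben Arie and Gorfine (2025). These papers assume that the covariates are completely observed.

For missing covariates, the estimating equations of Lin and Ying (1993), Robins, Rotnitzky and Zhao (1994) and Qi, Wang and Prentice (2005) rely on complete cases. Chen and Little (1999) model the covariate distribution. Designs that omit variables on purpose are discussed by Wacholder et al (1994), Raghunathan and Grizzle (1995) and Graham et al (2006). We know of no earlier determination of the number of covariates that hazard regression needs jointly when their distribution is unrestricted. The work closest to Theorem 6 is that of Kundu, Tang and Chatterjee (2019), who combine parametric regressions on different sets of covariates by means of a reference sample.

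Several tools below are borrowed. Dividing a response by a multiplicative effect goes back at least to Robins (1994) and Mullahy (1997). Moment equations whose two sides come from different samples are surveyed by Ridder and Moffitt (2007). Identity (3.7) is the three-point identity behind the analysis of iterative fitting in Csiszár (1975). Theorem 5(ii) uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The eigenvalue argument in Lemma 2 is standard for operators that commute up to a scalar, and the weight $e^{-\kappa t}$ is the usual device for Volterra equations.

## 3. Proofs

The letters $c,c_1,c_2,\dots$ denote positive constants that do not depend on $n$ or $J$. Their values may differ from one subsection to the next.

### 3.1. Proof of Theorem 1

Let $(\alpha,w)$ and $(\alpha',w')$ belong to two distributions as in the definition of identifiability. Write $\alpha=b-a$, where $a$ is a bounded function of $(t,\mathbf x_A)$ and $b$ is a bounded function of $(t,\mathbf x_B)$. Write $h=\alpha'-\alpha=\sum_sh_s$. Since $A\cup\bar s$ and $B\cup\bar s$ are in $\mathcal R$, (2.1) gives

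$$\int h_se^ae^{\alpha'}w'=\int h_se^ae^\alpha w=\int h_se^bw=\int h_se^bw'.$$

Summing over $s$ and using $a+\alpha'=b+h$, we get $\int h(e^h-1)e^bw'=0$. The integrand is positive wherever $h\ne0$, so $h=0$ almost everywhere. $\square$

### 3.2. Proof of Theorem 2

Call a bounded function $\phi$ on $\mathcal X$ *invisible* if, for each $r\in\mathcal R$, its integral over the variables outside $r$ vanishes almost everywhere. Such a function has integral zero. If $r\notin\mathcal R$ and $\phi$ has integral zero in each variable $x_j$, $j\in r$, then $\phi$ is invisible, because every member of $\mathcal R$ omits one of these variables.

**Lemma 1** *Let $f,f'$ be densities on $\mathcal X$ that are bounded away from zero and infinity, and let $a,a'$ be bounded functions on $\mathcal X$. Suppose $f-f'$ and $fe^a-f'e^{a'}$ are invisible. Then $a$ and $a'$ are the log-hazard functions of distributions that satisfy Conditions 1 and 2 and give the same law to $(Y,\delta,\mathbf X_r)$ for $r\in\mathcal R$.*

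*Proof.* Choose a constant $\lambda$ exceeding $e^a$ and $e^{a'}$. Let $\mathbf X$ have density $f$. Given $\mathbf X$, let $T$ be exponential with rate $e^a$, and let $C$ be the minimum of 1 and an independent exponential variable with rate $\lambda-e^a$. For $t<1$, the density of $(Y,\mathbf X)$ is $e^{-\lambda t}fe^a$ on $\{\delta=1\}$ and $e^{-\lambda t}(\lambda f-fe^a)$ on $\{\delta=0\}$. On $\{Y=1\}$, $\mathbf X$ has density $e^{-\lambda}f$. All three expressions are linear in $f$ and $fe^a$, so the same construction with $(f',a')$ gives the same recorded margins. $\square$

**Lemma 2** *Under the hypothesis of Theorem 2, there is a linear operator $\mathcal L$ on the bounded functions on $\mathcal X$, bounded in the supremum norm, such that $\mathcal L\phi$ and $\phi-e^a\mathcal L\phi$ are invisible for every $\phi$.*

*Proof.* Fix $\sigma\in\{-1,1\}^M$. By linearity, it suffices to treat functions $\phi$ supported on the subcube where $x_j\le1/2$ if $\sigma_j=1$ and $x_j>1/2$ if $\sigma_j=-1$.

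Given $\tau>0$, let $\Phi_j$ be the operator on functions on $\mathbb R^M$ that replaces $x_j$ by $x_j+\tau\sigma_j$, and set $\Psi_j=e^{-a}\Phi_je^a$. Since $a$ is quadratic,

$$\Phi_i\Phi_j=\Phi_j\Phi_i,\qquad\Psi_i\Psi_j=\Psi_j\Psi_i,\qquad\Phi_i\Psi_j=\theta^{e_{ij}}\Psi_j\Phi_i,\tag{3.1}$$

where $\theta=\exp(\epsilon\tau^2)$ and $e_{ij}=\sigma_i\sigma_j\,\mathrm{ind}(\{i,j\}\in\mathcal S)$. Set

$$D_r=\prod_{j\in r}(\Phi_j-1),\qquad D_r'=\prod_{j\in r}(\Psi_j-1).$$

For the moment, regard $\theta$ as an indeterminate. Consider the algebra over the field $\mathbb R(\theta)$ of rational functions that has generators $\Phi_j,\Psi_j$ and relations (3.1). We claim that it has elements $P_r,P_r'$ such that

$$1=\sum_{r\notin\mathcal R}(P_rD_r+P_r'D_r').\tag{3.2}$$

Otherwise the elements $D_r,D_r'$, $r\notin\mathcal R$, lie in a maximal left ideal. The quotient by this ideal is a simple module $\mathcal M$, and it contains a vector $v_0\ne0$ annihilated by all these elements.

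Let $\mathcal M_i$ consist of the vectors annihilated by some finite product of factors $\Phi_i-\theta^l$, $l\in\mathbb Z$. Define $\mathcal M_j'$ in the same way from $\Psi_j$. The identity

$$(\Phi_i-\theta^{l+e_{ij}})\Psi_j=\theta^{e_{ij}}\Psi_j(\Phi_i-\theta^l)$$

shows that $\mathcal M_i$ is a submodule, and similarly so is $\mathcal M_j'$. Each of them is therefore $0$ or $\mathcal M$. Set $A=\{i:\mathcal M_i=0\}$ and $B=\{j:\mathcal M_j'=0\}$. For $i\in A$, $\Phi_i-1$ is injective on $\mathcal M$. Hence $D_Av_0\ne0$, so $A\in\mathcal R$. Likewise $B\in\mathcal R$.

By hypothesis, $A,B$ is not a split. Thus some $\bar s$ contains an $i\notin A$ and a $j\notin B$, possibly equal, and then $e_{ij}\ne0$. Since $\mathcal M_i=\mathcal M$, $\Phi_i$ has an eigenvector $v$ with an eigenvalue $\theta^l$. Since $\mathcal M_j'=\mathcal M$, every vector is annihilated by a polynomial in $\Psi_j$ with nonzero constant term, so $\Psi_j$ is injective. The vectors $\Psi_j^kv$, $k\ge0$, are then eigenvectors of $\Phi_i$ with the distinct eigenvalues $\theta^{l+ke_{ij}}$. They are linearly independent, which contradicts $v\in\mathcal M_j'$. This proves (3.2).

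Equation (3.2) follows from finitely many applications of (3.1). It therefore holds for the actual operators whenever the number $\theta$ lies outside a finite set. Let $L$ bound the lengths of the words in (3.2), and choose $\tau<1/(2L)$ so that $\exp(\epsilon\tau^2)$ is outside that set. Taking adjoints and using $D_r'=e^{-a}D_re^a$, we get

$$\phi=\sum_{r\notin\mathcal R}D_r^*P_r^*\phi+e^a\sum_{r\notin\mathcal R}D_r^*\big(e^{-a}P_r'^*\phi\big).$$

The adjoint of $\Phi_j$ or $\Psi_j$ moves the support by $\tau\sigma_j$ in the $j$th coordinate and multiplies by a continuous function. Thus all terms are supported on $\mathcal X$ and bounded by a multiple of $\|\phi\|_\infty$. Because of the factor $D_r^*$, each summand has integral zero in every $x_j$, $j\in r$, so it is invisible. Take $\mathcal L\phi$ to be the second sum. $\square$

If $\|a'-a\|_\infty$ is small enough, the operator $\phi\mapsto\mathcal L[\phi(e^a-e^{a'})]$ has norm at most $1/3$. The equation

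$$\nu=\mathcal L\big[(1+\nu)(e^a-e^{a'})\big]$$

then has a solution with $\|\nu\|_\infty\le1/2$. By Lemma 2, both $\nu$ and

$$(1+\nu)(e^a-e^{a'})-e^a\nu=e^a-(1+\nu)e^{a'}$$

are invisible. Theorem 2 follows from Lemma 1 with $f=1$, $f'=1+\nu$ and one value of $\lambda$ for all $a'$. $\square$

### 3.3. Proofs of Theorem 3 and Corollary 1

We may assume that $M=2m+1$, by taking any other covariates to be independent, uniform and without effect.

Let $b_l$ be the $m$th elementary symmetric function of $2m$ numbers, of which $l$ equal 2 and the rest equal 1. Then

$$b_1=\tfrac32b_0,\qquad b_2=\Big(2+\frac{m-1}{4m-2}\Big)b_0.$$

Thus $b_1^2>b_0b_2$, and we can choose a positive integer $N$ such that

$$(1-2^{-N})^2b_1^2>b_0b_2.\tag{3.3}$$

Set $\Gamma=\{1,2\}\times\{\pm1,\pm3,\pm3^2,\dots,\pm3^N\}$. Given pairs $\gamma_j=(y_j,z_j)$, $1\le j\le M$, set $h=\sum_jz_j$, and let $E_j$ be the $m$th elementary symmetric function of the numbers $y_l$, $l\ne j$. Let $\mathbf 1_\gamma$ denote a coordinate vector of $\mathbb R^\Gamma$.

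**Lemma 3** *Every vector in $\mathbb R^\Gamma$ is a nonnegative combination of the vectors $h\sum_jE_j\mathbf 1_{\gamma_j}$, $(\gamma_1,\dots,\gamma_M)\in\Gamma^M$.*

*Proof.* By the separation theorem, it suffices to show that $g=0$ whenever

$$h\sum_jE_j\,g(\gamma_j)\ge0\quad\text{on }\Gamma^M.\tag{3.4}$$

Suppose first that $g$ is odd in $z$. Let half of $\gamma_4,\dots,\gamma_M$ equal $(1,1)$ and half equal $(1,-1)$, so that they contribute nothing to either factor in (3.4).

Give $\gamma_1,\gamma_2,\gamma_3$ a common first entry $y$. For $z>0$, the second entries $(z,z,z)$ show that $g(y,z)\ge0$. The second entries $(3z,-z,-z)$ show that $g(y,3z)\ge2g(y,z)$. With $g_y=g(y,3^N)$, we thus have $0\le g(y,1)\le2^{-N}g_y$.

The triples $(1,3^N),(1,-1),(2,-3^N)$ and $(2,3^N),(2,-1),(1,-3^N)$ both give $h=-1$. Hence

$$(1-2^{-N})b_1g_1\le b_0g_2,\qquad(1-2^{-N})b_1g_2\le b_2g_1.$$

By (3.3), $g_1=g_2=0$, so $g=0$.

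In general, $g^-(y,z)=-g(y,-z)$ also satisfies (3.4). Since $g+g^-$ is odd in $z$, it vanishes. Thus both $g$ and $-g$ satisfy (3.4), and equality holds there. Taking all the $\gamma_j$ equal shows that $g=0$. $\square$

Choose disjoint closed intervals $I_\gamma\subset[0,1]$, $\gamma\in\Gamma$, of equal positive length, and let $I_0$ be the rest of $[0,1]$. Choose infinitely differentiable functions $y(\cdot)$ and $z(\cdot)$, with values in $[1,2]$ and $[-3^N,3^N]$, such that $(y,z)=\gamma$ on $I_\gamma$. With $y_j=y(x_j)$ and $z_j=z(x_j)$, the quantities $h$ and $E_j$ become functions on $\mathcal X$. Set $a=\sum_j\log y_j$.

**Lemma 4** *There is a bounded function $\omega\ge1$ such that $\omega h=\nu+\nu'$, where $\nu$ and $e^a\nu'$ are invisible.*

*Proof.* We first construct a symmetric $\omega$ for which

$$\psi(x_1)=\int\omega hE_1\,dx_2\cdots dx_M$$

vanishes identically. Start with

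$$\omega=1+\sum_j\sum_\pm\xi_\pm(x_j)\prod_{l\ne j}\mathrm{ind}\big(x_l\in I_{(1,\pm3^N)}\big),$$

where $\xi_\pm\ge0$ vanish outside $I_0$. For $x_1\in I_0$, only $j=1$ contributes to the sum, and $\pm h\ge3^N$ on the support of the corresponding term. Thus bounded functions $\xi_\pm$ can be chosen to make $\psi=0$ on $I_0$. The resulting $\psi$ is constant on each $I_\gamma$.

Now consider adding to $\omega$ the indicator of $I_{\gamma_1}\times\cdots\times I_{\gamma_M}$, summed over all permutations of the coordinates. This leaves $\psi$ unchanged on $I_0$. It changes the vector of values of $\psi$ on the intervals $I_\gamma$ by a positive multiple of $h\sum_jE_j\mathbf 1_{\gamma_j}$. By Lemma 3, a nonnegative combination of such additions makes $\psi=0$ everywhere. By symmetry,

$$\int\omega h\prod_{l\in I'}y_l\;d\mathbf x_{I\cup I'}=0\quad\text{for all disjoint sets }I,I'\text{ of size }m.\tag{3.5}$$

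Choose bounded functions $\pi,\pi'$ on $[0,1]$ with $\int\pi=\int\pi'y=1$ and $\int\pi y=\int\pi'=0$. Set

$$P_j\phi=\pi(x_j)\int\phi\,dx_j,\qquad P_j'\phi=\pi'(x_j)\int\phi\,y_j\,dx_j,$$

and expand $\omega h=\prod_j[P_j+P_j'+(1-P_j-P_j')]\,\omega h$. Consider the term that uses $P_j$ for $j\in I$ and $P_j'$ for $j\in I'$.

This term has integral zero in each $x_j$, $j\notin I$, so it is invisible if $\#(I)<m$. Its product with $e^a$ has integral zero in each $x_j$, $j\notin I'$, so that product is invisible if $\#(I')<m$. In the remaining case the term vanishes by (3.5). $\square$

For small $\epsilon>0$, set

$$a'=a+\epsilon h,\qquad f'=\omega\,\frac{\epsilon h}{e^{\epsilon h}-1},\qquad f=f'+\epsilon\nu,$$

the ratio being 1 where $h=0$. Then $f$ and $f'$ are bounded away from zero and infinity. The functions $f-f'=\epsilon\nu$ and $f'e^{a'}-fe^a=\epsilon e^a\nu'$ are invisible. Divide $f$ and $f'$ by their common integral and apply Lemma 1. This proves Theorem 3.

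The first statement of Corollary 1 follows from Theorems 1 and 2. If $d_0=1$, then $k_0=\lceil M/2\rceil$, and Theorem 3 with $m=k_0-1$ excludes $k^*=k_0$ when $M\ge3$. If $\mathcal S$ contains every pair of covariates, a split cannot have $i\notin A$ and $j\notin B$, so $k_0=M$. $\square$

### 3.4. Proofs of Theorem 4 and Corollary 2

Let $O_1,O_2,\dots$ be independent copies of a random element $O$, and let $\sigma_1,\sigma_2,\dots$ be independent random signs. Call a family of functions $\psi_h(O)$, $h\in2G$, *regular* if $|\psi_h|\le c$ and

$$E\sup_{\|h\|\le x}\Big|\sum_{i\le n'}\sigma_i\psi_h(O_i)\Big|\le cx\sqrt{n'J^d},\qquad x>0,\ n'\ge1.$$

**Lemma 5** *(i) If $\zeta$ is an indicator and $Z$ has a bounded density on $\mathcal T\times\mathcal X$ on the event $\{\zeta=1\}$, then $\zeta h_s(Z)$ is regular.*

*(ii) Regularity is preserved by sums, by products, by multiplication with a bounded function not depending on $h$, by the map $\psi\mapsto e^\psi-1$, and by averaging over an independent coordinate of $O$.*

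*(iii) Let $\bar\psi_h$ be the average of a regular family over at least $cn$ observations. For each $\eta>0$, uniformly in $h\in2G$,*

$$|\bar\psi_h-E\psi_h|\le\eta\|h\|^2+O_P(J^d/n).$$

*Proof.* For (i), expand $h_s$ in an orthonormal basis of $G_s^0$, which has at most $J^d$ members. Then apply the Schwarz inequality and $\|h_s\|\le\|h\|$.

For (ii), we use the contraction principle [Theorem 4.12 of Ledoux and Talagrand (1991)]: applying to the summands functions that vanish at zero and have Lipschitz constant $c$ multiplies the expected supremum by at most $2c$. This covers multipliers, exponentials and squares, and products follow by polarization. Averaging is covered by Jensen's inequality.

For (iii), set $\tau^2=J^d/n$ and let $x\ge1$. By symmetrization and Markov's inequality, the deviation exceeds $x^2\tau^2$ for some $\|h\|\le x\tau$ with probability at most $c_1/x$. It exceeds $\eta\|h\|^2$ for some $h$ with $2^jx\tau<\|h\|\le2^{j+1}x\tau$ with probability at most $c_12^{-j}/(\eta x)$. Sum over $j\ge0$. $\square$

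Choose $g^*=b^*-a^*$, with $a^*\in G_A$ and $b^*\in G_B$, such that $\|g^*-\alpha\|=\varepsilon_n$. Set $\mu=e^{b^*}w$, which is bounded away from zero and infinity. For $h\in2G$, let $h_A$ and $h_B$ be the sums of its components in $\mathcal S_A$ and $\mathcal S_B$, and set

$$\Delta_s(h)=Q_{A\cup\bar s}\big(h_se^{a^*+h_A}\big)-W_{B\cup\bar s}\big(h_se^{b^*+h_B}\big).$$

By (2.1), for nonrandom $h$,

$$E\Delta_s(h)=\int h_s\big(e^{h_A+\alpha-g^*}-e^{h_B}\big)\mu.$$

Both terms of $\Delta_s$ are averages of regular families. For the first, use Lemma 5 with $\zeta=\delta$ and $Z=(Y,\mathbf X)$. For the second, let $V$ be an independent uniform variable on $[0,1]$, use $\zeta=\mathrm{ind}(V\le Y)$ and $Z=(V,\mathbf X)$, and average over $V$. Thus, given $\eta>0$, there is a $\xi_n=O_P(J^d/n)$ such that

$$\sum_s|\Delta_s(h)-E\Delta_s(h)|\le\eta\|h\|^2+\xi_n,\qquad h\in2G.$$

Consider the sequence of errors

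$$b^{(0)}-b^*,\quad a^{(1)}-a^*,\quad b^{(1)}-b^*,\quad a^{(2)}-a^*,\ \dots$$

Let $v$ be one of them, let $u$ be the next, and set $h=u+v\in2G$. If $u=a^{(l)}-a^*$, the derivative of the minimized function at $a^{(l)}$ in the direction of $a^*$ is nonnegative; that is, $\sum_{s\in\mathcal S_A}\Delta_s(h)\le0$. If $u=b^{(l)}-b^*$, then similarly $\sum_{s\in\mathcal S_B}\Delta_s(h)\ge0$. In either case,

$$\int u(e^u-e^v)\mu\le c_1\varepsilon_n\|u\|+\eta\|h\|^2+\xi_n\le2\eta\|h\|^2+c_2\varepsilon_n^2+\xi_n,\tag{3.6}$$

where $c_2$ depends on $\eta$.

Set $D(u)=\int(ue^u-e^u+1)\mu$. Since the errors are uniformly bounded, $D(u)$ lies between two positive multiples of $\|u\|^2$. Direct calculation gives

$$D(u)-D(v)=\int u(e^u-e^v)\mu-\int\big[e^{u-v}-1-(u-v)\big]e^v\mu.\tag{3.7}$$

The last integral is at least $c_3\|u-v\|^2$. Since $u$ and $v$ are orthogonal, $\|u-v\|^2=\|h\|^2\ge\|v\|^2$. Taking $\eta=c_3/4$, we conclude from (3.6) and (3.7) that, for some constant $\rho\in(0,1)$,

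$$D(u)\le D(v)-\tfrac12c_3\|v\|^2+c_2\varepsilon_n^2+\xi_n\le\rho D(v)+c_2\varepsilon_n^2+\xi_n.$$

By iteration,

$$\|a^{(\ell)}-a^*\|^2+\|b^{(\ell)}-b^*\|^2\le c_4\big(\rho^{2\ell}+\varepsilon_n^2+\xi_n\big).$$

The left side equals $\|\hat\alpha-g^*\|^2$, so Theorem 4 is proved.

In Corollary 2, each $\alpha_s$ is a linear combination of partial integrals of $\alpha$, so it is $p$-smooth. It is therefore within $O(J^{-p})$ of a tensor product spline in the supremum norm [Schumaker (1981), Chapters 12 and 13]. Centering this spline in each of its variables puts it in $G_s^0$ and multiplies the error by at most $2^d$. For large $J$, the sum of the centered splines lies in $G$, so $\varepsilon_n=O(J^{-p})$. The statement about components follows from their orthogonality. $\square$

### 3.5. Proof of Theorem 5

*Proof of (i).* Let $\nu_t$ be the measure $\exp(\beta_B^T\mathbf x_B)w(t,\mathbf x)\,d\mathbf x$. Let $e_j(t;\beta)$ and $\mathrm{cov}_t$ denote the mean of $x_j$ and the covariance under its normalization. Set

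$$S_j(\beta)=E\Big(\delta e^{-\beta_A^T\mathbf X_A}\big[X_j-e_j(Y;\beta)\big]\Big).$$

The summands in the numerator and denominator of $\hat e_j$ are products of $\mathrm{ind}(Y\ge t)$ and bounded functions that are Lipschitz in $\beta$. The function inside the last expectation is also Lipschitz in $\beta$. Such classes are Donsker [van der Vaart and Wellner (1996), Sections 2.7 and 2.10], and $\nu_t(\mathcal X)$ is bounded away from zero. Hence $\sup_{t,\beta}|\hat e_j-e_j|$ and $\sup_\beta|\hat S-S|$ are $O_P(n^{-1/2})$.

Set $h(\mathbf x)=(\beta-\beta_*)^T\mathbf x$. By (2.1),

$$S_j(\beta)=\int_0^1e^{\alpha_0(t)}\nu_t(\mathcal X)\,\mathrm{cov}_t(x_j,e^{-h})\,dt.$$

Thus $S(\beta_*)=0$. Also, $\mathrm{cov}_t(h,e^{-h})\le-c_1\mathrm{cov}_t(h,h)\le-c_2|\beta-\beta_*|^2$. It follows that $|S(\beta)|\ge c_3|\beta-\beta_*|$ on $\Theta$. Since $|\hat S(\hat\beta)|\le|\hat S(\beta_*)|$, we get $c_3|\hat\beta-\beta_*|\le2\sup_\beta|\hat S-S|$, which proves (i).

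*Proof of (ii).* Set $a=\beta_*^T\mathbf x$, $a'=\beta^T\mathbf x$ and $y_j=\exp(\beta_{*j}x_j)$. Given $L\ge1$, let $q_k(y)=\sum_lq_{kl}y^l$, $0\le k\le L$, be the orthonormal Legendre polynomials on the range of $y_j$, and set

$$\pi_{jl}(x_j)=|\beta_{*j}|\,y_j\sum_{k\le L}q_{kl}\,q_k(y_j).$$

Then $\int_0^1\pi_{jl}\,y_j^{l'}dx_j=\mathrm{ind}(l=l')$ for $0\le l,l'\le L$. The coefficients $q_{kl}$ grow at most exponentially in $k$, so $\|\pi_{jl}\|_\infty\le c_4^L$.

The operators $P_{jl}\phi=\pi_{jl}(x_j)\int\phi\,y_j^l\,dx_j$ are commuting projections, and $P_{jl}P_{jl'}=0$ for $l\ne l'$. Set

$$P_l^r=\prod_{j\notin r}P_{jl},\qquad\Pi_l=\sum_{r\in\mathcal R}P_l^r\prod_{j\in r}(1-P_{jl}).$$

Observe that $e^{la}\phi$ is invisible if $P_l^r\phi=0$ for all $r\in\mathcal R$. For such $r$, we have $P_l^r\Pi_l=P_l^r$, because $\mathcal R$ is hierarchical. We also have $P_l^r\Pi_{l'}=0$ for $l'\ne l$, because any two members of $\mathcal R$ omit a common index.

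If $\|a'-a\|_\infty\le c_5^{-L}$ with $c_5$ large enough, the operator $\phi\mapsto\sum_l\Pi_l[\phi(1-e^{l(a'-a)})]$ has norm at most $1/3$. Then

$$\nu=\sum_{l=0}^L\Pi_l\big[(1+\nu)(1-e^{l(a'-a)})\big]$$

has a solution with $\|\nu\|_\infty\le1/2$. Set $f=1+\nu$. Applying $P_l^r$ gives $P_l^r(fe^{l(a'-a)}-1)=0$. Hence $fe^{la'}-e^{la}$ is invisible for $0\le l\le L$. In particular, $f$ is a density.

Under $(\beta,f)$, the density of $(Y,\mathbf X)$ on $\{\delta=1\}$ is $fe^{a'}\exp(-te^{a'})$, and that of $\mathbf X$ on $\{\delta=0\}$ is $f\exp(-e^{a'})$. Expand these in powers of $e^{a'}$, and do the same under $\beta_*$ and the uniform density. The terms of degree at most $L$ have the same recorded margins. The laws of the data therefore differ by at most $nc_6^L/L!$ in total variation. With $L=\lceil3\log n/\log\log n\rceil$, this bound is $n^{-2+o(1)}$, and (ii) follows. $\square$

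### 3.6. Proof of Theorem 6

A variational inequality for a continuous map on a compact convex subset of a finite-dimensional space has a solution [Theorem I.3.1 of Kinderlehrer and Stampacchia (1980)]. Thus $\tilde\alpha$ exists.

Set $w_0(t,\mathbf x)=f_{\mathbf X}(\mathbf x)P(C\ge t|\mathbf X=\mathbf x)$. Since $e^\alpha w=f_\alpha w_0$,

$$E\hat\Lambda(g;h)=\int e^{-\kappa t}h\,(f_\alpha-f_g)\,w_0.\tag{3.8}$$

Let $g,g'\in G$ and $h=g-g'$. By the mean value theorem,

$$f_g-f_{g'}=\bar f\cdot\Big(h-\int_0^t(e^g-e^{g'})\,du\Big),$$

where $\bar f$ lies between $f_g$ and $f_{g'}$. Hence $h(f_g-f_{g'})\ge c_1h^2-c_2|h|\int_0^t|h|\,du$, with constants depending only on $U$ and $\mathcal S$. Set $\phi=|h|e^{-\kappa t/2}\sqrt{w_0}$. Since $w_0$ is nonincreasing in $t$, Young's convolution inequality gives

$$\int e^{-\kappa t}w_0|h|\Big(\int_0^t|h|\,du\Big)\le\int\phi\Big(\int_0^te^{-\kappa(t-u)/2}\phi(u,\mathbf x)\,du\Big)\le\frac2\kappa\|\phi\|^2.$$

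Consequently, if $\kappa\ge4c_2/c_1$,

$$\int e^{-\kappa t}h\,(f_g-f_{g'})\,w_0\ge\tfrac12c_1\|\phi\|^2\ge c_3\|h\|^2.\tag{3.9}$$

Choose $g^*\in G$ with $\|g^*-\alpha\|=\varepsilon_n$. The mean value formula also shows that $\|f_\alpha-f_{g^*}\|=O(\varepsilon_n)$.

Next, $\hat\Lambda(g^*+h;h)$ is a sum of averages of regular families. This is immediate for the terms $Q_{\bar s}$. For the last term, let $V,V'$ be independent uniform variables. The family $\int_0^V(e^{g^*+h}-e^{g^*})(u,\mathbf X')\,du$ is regular, being the average over $V'$ of $\mathrm{ind}(V'\le V)\,[e^{g^*}(e^h-1)](V',\mathbf X')$. By Lemma 5(ii), so are $\log(f_{g^*+h}/f_{g^*})(V|\mathbf X')$ and

$$\mathrm{ind}(V\le C')\,e^{-\kappa V}h(V,\mathbf X')\,f_{g^*+h}(V|\mathbf X').$$

Averaging the latter over $V$ gives the required summand.

Now take $h=\tilde\alpha-g^*$, so that $\hat\Lambda(\tilde\alpha;h)\ge0$. By (3.8), (3.9) and Lemma 5(iii),

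$$c_3\|h\|^2\le c_4\varepsilon_n\|h\|+\tfrac12c_3\|h\|^2+O_P(J^d/n),$$

which yields the stated rate.

Finally, suppose $\bar s\notin\mathcal R$. Let $\mathbf X$ be uniform, let $C=1$, and consider the two log-hazard functions $\pm\prod_{j\in\bar s}(x_j-\frac12)$. Each $r\in\mathcal R$ omits some $j\in\bar s$. Replacing $X_j$ by $1-X_j$ interchanges the two distributions and leaves $(Y,\delta,\mathbf X_r)$ unchanged. $\square$
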